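# The Best Distance Lower Bound from Planar Reach Flowpipes Is NEXP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the reach sets of two dynamical systems imply about the Skorokhod distance between their traces. Majumdar and Prabhu compute a lower bound on this distance from polytope reachpipes in polynomial time. We ask how close any algorithm can come to the *best* lower bound: the infimum of the distance over all sets of continuous traces that have the given reachpipes.

For every fixed $\varepsilon\in(0,1)$, approximating this bound within a factor $2^{\ell^{1-\varepsilon}}$ on binary inputs of length $\ell$ is NEXP-hard. This holds even when the reach sets are exactly known convex polygons in the plane, and it rules out polynomial-time algorithms unconditionally. For every constant factor above 3, we give a matching NEXP algorithm in all dimensions. For scalar signals, every constant factor is NP-hard. The results are for the $L_1$ and $L_\infty$ norms, with no speed limit on traces.

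## 1 Introduction

Two dynamical systems conform to each other if their traces are close. The Skorokhod metric $\mathcal D_S$ measures closeness up to errors in both value and timing [7, 12]. Under uncertainty, the systems have trace sets $F_1,F_2$, and the quantity of interest is the variation distance
$$\mathcal D_{\rm var}(F_1,F_2)=\sup_{f_1\in F_1,\ f_2\in F_2}\mathcal D_S(f_1,f_2).$$
Reachability tools do not return the sets $F_i$. They approximate the *reachpipes*, which record the possible values at each time and forget how these values are joined into traces.

Majumdar and Prabhu [13] posed the problem of estimating $\mathcal D_{\rm var}$ from sampled over- and under-approximations of the reachpipes. Their lower bound $\beta_{\min}$ is the infimal distance between a trace in one over-approximation and a trace in the other. They compute it to any prescribed precision in polynomial time. If only over-approximations are known, $\beta_{\min}$ is optimal, since each system might have a single trace. Under-approximations say more, because each of their points must lie on some trace. The bound $\beta_{\min}$ does not use this information.

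We consider the largest lower bound $\mathcal D_{\rm low}$ that follows from the data. The reach sets refute conformance with tolerance $\Delta$ if $\mathcal D_{\rm low}>\Delta$, and they are consistent with it if $\mathcal D_{\rm low}<\Delta$. As in [13], trace sets are arbitrary sets of continuous functions, reach sets are linearly interpolated polytopes, and the norm is $L_1$ or $L_\infty$.

First, we show that on the line, approximating $\mathcal D_{\rm low}$ within any constant factor is NP-hard.

Second, and this is the main result, we show that in the plane it is NEXP-hard to approximate $\mathcal D_{\rm low}$ within $2^{\ell^{1-\varepsilon}}$, where $\ell$ is the binary input length. Thus no polynomial-time improvement of $\beta_{\min}$ always comes within this factor of the optimum. Both hardness results hold for exact reachpipes.

Finally, we show that every constant factor above 3 can be achieved in NEXP. For these factors the problem is therefore NEXP-complete in every dimension $d\ge2$.

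The closest earlier hardness results we know of are at the level of NP. For polygonal curves with uncertain vertices, minimizing and maximizing the Fréchet distance are both NP-hard in the plane [5]. On the line, minimizing is polynomial and maximizing is NP-hard [6]. It is also NP-complete to decide whether a finite point set is the vertex set of a polygonal curve close to a given curve [1, 11]. These problems ask for one or two curves with few vertices. A reachpipe constrains a whole family of curves, each with its own retiming, and we use this to force exponentially long traces.

Several ingredients have precedents. Accisano and Üngör [1] represent clauses by points that must be visited, and add an extra pass to visit auxiliary points. Neutral positions that let a matching skip ahead are standard in Fréchet lower bounds [4, 5]. Our algorithm composes matchings along a tree, as Dumitrescu and Rote [8] do along a star, and straightens curves by the convexity argument of Alt and Godau [2].

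**Outline of the Paper.** Section 2 defines the best lower bound. Section 3 develops a way of writing reachpipes as words. Sections 4 and 5 give the reductions on the line and in the plane. Section 6 gives the algorithm and combines the results. Four routine proofs are in the Appendix.

## 2 Preliminaries: Pipes & Distance Bounds

### 2.1 Traces and Pipes

A *trace* is a continuous map $f:[0,T]\to\mathbb R^d$. A *retiming* is an increasing homeomorphism $\phi$ of $[0,T]$. The Skorokhod metric is
$$\mathcal D_S(f,g)=\inf_\phi\ \max_t\ \max\big(|\phi(t)-t|,\ \|f(t)-g(\phi(t))\|\big).$$
A *tracepipe* $F$ is a nonempty set of traces. Its reachpipe is $\mathrm{Rp}(F)(t)=\{f(t):f\in F\}$.

A *polygonal polytope-reachpipe* (PPR) $R$ is given by rational times $0=t_0<\dots<t_m=T$ and nonempty rational polytopes $R(t_k)$ in halfspace form. Between samples,
$$R\big((1-\lambda)t_k+\lambda t_{k+1}\big)=(1-\lambda)R(t_k)+\lambda R(t_{k+1}),$$
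where the sum is the Minkowski sum. We write $\mathrm{Fp}(R)$ for the set of traces with $f(t)\in R(t)$ for all $t$.

A *pin* of $R$ is a pair $(s,p)$ with $p\in R(s)$. The pins between two consecutive sample times form a convex set.

### 2.2 The Best Lower Bound

**Definition 1 (Best Lower Bound).** Given PPRs $\lfloor R_i\rfloor\subseteq\lceil R_i\rceil$ for $i=1,2$, let
$$\mathcal D_{\rm low}=\inf\big\{\mathcal D_{\rm var}(F_1,F_2)\ :\ \lfloor R_i\rfloor\subseteq \mathrm{Rp}(F_i)\subseteq\lceil R_i\rceil\ \text{ for } i=1,2\big\}.$$
The instance is *exact* if $\lfloor R_i\rfloor=\lceil R_i\rceil=R_i$.

Clearly $\beta_{\min}\le\mathcal D_{\rm low}$.

**Example 1.** For the constant exact pipes $R_1(t)=[0,1]$ and $R_2(t)=\{0\}$, we have $\beta_{\min}=0$ and $\mathcal D_{\rm low}=1$.

We formalize approximation by a promise problem $\mathrm{Gap}_\rho$. Given the pipes and a rational $\Delta>0$, accept if $\mathcal D_{\rm low}\le\Delta$ and reject if $\mathcal D_{\rm low}\ge\rho\Delta$. Numbers are in binary unless stated otherwise. Hardness refers to polynomial-time many-one reductions.

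The following lemma, proved in the Appendix, repairs small errors in a trace.

**Lemma 1.** *Let $(s,p)$ be a pin of a PPR $R$. Let $h$ be a trace such that $\|h(s)-p\|_2\le\eta$, and $h(t)$ is within Euclidean distance $\eta$ of $R(t)$ for all $t$. Then some $f\in\mathrm{Fp}(R)$ has $f(s)=p$ and $\|f(t)-h(t)\|_2\le3\eta$ for all $t$.*

## 3 Reachpipes as Words

In Sections 3–5 we have $T=1$ and $d\le2$. The line is identified with the $x$-axis, $o$ is the origin, and an unmarked norm is $L_\infty$.

### 3.1 Atoms and Words

**Definition 2 (Atoms and Words).** An *atom* $(X_1,\dots,X_k)$ is the pipe with samples $\{o\},X_1,\dots,X_k,\{o\}$. Its *hull* is the convex hull of these samples. We use two kinds of atoms:

- a *simple* atom, in which every point of $\mathrm{conv}\bigcup_i X_i$ has norm at least 1;
- a *loop*, in which every $X_i$ contains $o$.

A *word* is a sequence of atoms, glued at their samples $\{o\}$, with all samples spaced evenly over $[0,1]$.

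For integers $1\le i\le j$, the notation $[i,j]$ in a word stands for the simple atom $([-j,-i]\times\{0\})$. The *symbol* $i$ is the atom $[i,i]$. A *cap* of a polytope $S$ is a simple atom $(X)$ whose hull is $S$.

Both reductions have the same form. We choose words $P_1,\dots,P_k$, called *patterns*, two smaller *copies* $P_i^+,P_i^-$ of each pattern, and a word $B$, called the *body*. We also choose a polytope $U$ that contains all their samples and has a cap $\hat U$. The exact instance is
$$R_1=(U)\,P_1\,(U)\cdots P_k\,(U),\qquad R_2=H^+\,B\,H^-,\qquad H^\pm=\hat U\,P_1^\pm\,\hat U\cdots P_k^\pm\,\hat U. \tag{1}$$
The copies will account for most pins of the patterns. The remaining pins must be accounted for inside the body.

### 3.2 Embeddings

**Definition 3 (Embedding).** An *embedding* of a word $\Gamma$ in a word $R$ is a pair of continuous non-decreasing surjections $\alpha,\beta:[0,1]\to[0,1]$ with $\Gamma(\alpha(\tau))\subseteq R(\beta(\tau))$ for all $\tau$. It *covers* the pin $(s,p)$ of $R$ if $\beta(\tau)=s$ and $p\in\Gamma(\alpha(\tau))$ for some $\tau$. The word $\Gamma$ *fills* $R$ if every pin of $R$ is covered by some embedding.

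**Lemma 2.** *If one word fills both $R_1$ and $R_2$, then $\mathcal D_{\rm low}(R_1,R_2)\le1$. The same holds after all space coordinates are multiplied by any positive number.*

The proof, in the Appendix, builds both tracepipes from retimings of one trace that sweeps through the filling word.

Embeddings can be concatenated. We use two basic kinds.

**(E1)** If $X_i\subseteq Y_i$ for all $i$, then $(X_1,\dots,X_k)$ embeds in $(Y_1,\dots,Y_k)$ in lockstep. If several polytopes $X$ have union $Y$, the atoms $(X)$ together cover all pins of $(Y)$.

**(E2)** A word whose samples lie in $S$ embeds in the loop $(S)$: grow the loop to $S$, run the word, and shrink the loop. If the word begins and ends with a cap $(X)$ of $S$, then it fills $(S)$.

To see the last claim, take a point of $\lambda S$ in the growing phase. It lies in $\mu X$ for some $\mu\le\lambda$. Pause the loop at $\lambda S$, advance the first cap to $\mu X$, and then continue as before. The shrinking phase is symmetric.

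**Lemma 3.** *In (1), suppose that each $P_i^\pm$ embeds in $P_i$ and that a word $\Gamma_0$ fills $B$. Suppose also that every pin of every $P_i$ is covered by an embedding of $P_i^+$, of $P_i^-$, or of a contiguous subword of $\Gamma_0$. Then $\Gamma=H^+\Gamma_0H^-$ fills $R_1$ and $R_2$.*

*Proof.* The claim for $R_2$ is immediate. Each of the given embeddings in $P_i$ extends to an embedding of $\Gamma$ in $R_1$: use $P_l^+$ for $l<i$, use $P_l^-$ for $l>i$, and put the stretches between them into the loops $(U)$. This covers the pins of the patterns.

To cover the pins of the loops $(U)$, use $P_l^+$ for every $l$. Each stretch then begins and ends with $\hat U$, and (E2) applies. ∎

### 3.3 Parses

Let $\Lambda\ge1$ bound the norms of all samples, and fix $0<\delta<1/(8\Lambda)$.

**Definition 4 (Parse and Witness).** A *parse* of a trace $g$ in a word $R$ is a retiming $\sigma$ such that $g(u)$ is within $\delta$ of $R(\sigma(u))$ for all $u$. A trace $g\in\mathrm{Fp}(R_2)$ is a *witness* if, for every pin $(s,p)$ of $R_1$, some parse $\sigma$ of $g$ in $R_1$ has $\|g(\sigma^{-1}(s))-p\|\le\delta$.

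**Lemma 4.** *If the instance with space coordinates multiplied by $\rho/\delta$ has $\mathcal D_{\rm low}<\rho$, then the original instance has a witness.*

*Proof.* Take tracepipes $F_1,F_2$ for the scaled instance with variation distance below $\rho$, and take any $g\in F_2$. Every pin of the first pipe lies on some $f\in F_1$, and some retiming matches $f$ to $g$ with value error below $\rho$. Now scale back. This works for both norms, since $L_1$ dominates $L_\infty$. ∎

Fix a witness $g$. A *letter* is a connected component of $\{u:\|g(u)\|>\delta\}$ on which $\|g\|$ attains at least $1/2$. By uniform continuity there are finitely many letters. The *value* of a letter is the supremum over it of minus the $x$-coordinate of $g$, rounded to the nearest integer, with ties rounded down. Letters and values depend only on $g$, so they are common to all parses.

**Lemma 5.** *A parse assigns each letter to one atom, preserving order, with the following properties.*

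*(a) Every simple atom receives exactly one letter.*

*(b) A letter stays within $\delta$ of the hull of its atom.*

*(c) A letter assigned to $[i,j]$ has value between $i$ and $j$. If its atom lies in $\{x\ge-b\}$ for an integer $b\ge0$, its value is between $0$ and $b$.*

*Proof.* At atom boundaries we have $\|g\|\le\delta$, so no letter crosses one. Part (b) is clear.

Along a simple atom, let the *scale* $\lambda$ rise from 0 to 1 on the first segment, remain 1, and fall to 0 on the last segment. The points at scale $\lambda$ have norm between $\lambda$ and $\lambda\Lambda$. The times with $\lambda>2\delta$ form an interval on which $\|g\|>\delta$, and $\|g\|\ge1-\delta$ when $\lambda=1$. At the other times $\|g\|\le2\delta\Lambda+\delta<1/2$. This proves (a).

The upper bounds in (c) follow from (b). The lower bound $i$ follows from the time at scale 1. The lower bound 0 holds because $\|g\|=\delta$ at the ends of a letter. ∎

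An *occurrence* of a pattern is the sequence of letters that some parse in $R_1$ assigns to it. A letter *reaches* a point if $g$ comes within $\delta$ of that point during the letter.

Since $g$ is a witness, every point in a sample $X_i$ of a simple atom of a pattern is reached, in some occurrence, by the letter of that atom. The identity is a parse of $g$ in $R_2$, with no error. The letters it assigns to $B$ are the *body letters*.

## 4 Hardness on the Line

For $j\in\{1,\dots,r\}$, let $\mathrm{id}_j$ be the word of $r$ symbols with 3 in place $j$ and 2 elsewhere. For $J\subseteq\{1,\dots,r\}$, let $\mathrm{any}_J$ have $[2,3]$ in the places of $J$ and 2 elsewhere. If $j\in J$, then $\mathrm{id}_j$ embeds in $\mathrm{any}_J$. Conversely, if the same $r$ letters are assigned to both words, then $j\in J$.

**Theorem 1.** *For every constant $\rho>1$, $\mathrm{Gap}_\rho$ is NP-hard for exact instances with $d=1$, even with numbers in unary.*

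*Proof.* We reduce from monotone satisfiability, in which each clause has only positive or only negative literals [10]. Let the variables be $1,\dots,r$. Let clause $i$ have variable set $J_i$, and put $z_i=3$ if it is positive and $z_i=2$ otherwise.

In (1), let $U$ be the interval from $-6$ to $0$, with the symbol 6 as its cap. Let $S$ be the interval from $-3$ to $0$, and set
$$P_i=[4,5]\ \mathrm{any}_{J_i}\ 3\ z_i,\qquad P_i^\pm=4\ \mathrm{any}_{J_i}\ 3\ z_i,\qquad B=\prod_{j=1}^r\big([4,5]\ \mathrm{id}_j\ (S)\big).$$

Given a satisfying assignment, form $\Gamma_0$ by replacing the $j$-th loop of $B$ with $3\,3\,3$ if variable $j$ is true, and with $3\,2\,3$ otherwise. By (E2), $\Gamma_0$ fills $B$. The copies cover all pins of $P_i$ outside its first atom. The block of a variable that satisfies clause $i$ covers that atom. Lemmas 3 and 2 give $\mathcal D_{\rm low}\le1$ at every scale.

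Conversely, let $g$ be a witness for $\delta=1/50$. Make variable $j$ true if the second letter after the letters of $\mathrm{id}_j$ in $B$ has value 3. Some occurrence of $P_i$ begins with a letter that reaches $-5$, and this letter has value 5. In $R_2$, only the first atoms of the blocks of $B$ allow that value. So the occurrence begins at some block $j$. Its remaining letters show that $j\in J_i$ and that variable $j$ satisfies clause $i$.

We may assume $\rho$ is an integer. Scale by $\rho/\delta$, put $\Delta=1$, and apply Lemma 4. ∎

## 5 Hardness in the Plane

In the plane, we force each loop of the body to contain a complete binary tree with exponentially many leaves. There is one pattern for each level of the tree. Each such pattern contains a segment, all of whose points must be reached. A sliding polygon limits each occurrence to a short piece of that segment. The pieces suffice only if every node of the tree is present.

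### 5.1 Shifted Formulas

A *shifted formula* specifies $N=2^n\ge2$ and a list of names. Each name $X$ stands for Boolean variables $X(0),\dots,X(N-1)$. The formula is a list of clause families
$$\bigvee_{j\in J}\mathrm{lit}_j(k-t_j)\qquad\text{for all integers } k_0\le k<k_1. \tag{2}$$
Each $\mathrm{lit}_j$ is a name or its negation, and each appearance of a literal has its own index $j\in\{1,\dots,r\}$. The integers are in binary and satisfy $0\le t_j\le N$ and $t_j\le k_0<k_1\le t_j+N$.

**Lemma 6.** *Satisfiability of shifted formulas is NEXP-hard.*

This is a variant of known results on periodic formulas [14] and on bit vectors with constant shifts [9]. The Appendix gives a proof for the form we need.

Call $j,j'$ *opposite* if $\mathrm{lit}_j$ is the negation of $\mathrm{lit}_{j'}$. The formula is satisfiable exactly when there are truth values $Y_j(k)$, for $0\le k<N$, such that:

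- **(Y1)** for opposite $j,j'$ and every $k$, at least one of $Y_j(k),Y_{j'}(k)$ is false;
- **(Y2)** for every family (2) and every $k_0\le k<k_1$, some $j\in J$ has $Y_j(k-t_j)$ true.

### 5.2 The Construction

**Symbols.** The symbol 1 is a blank, and 2 and 3 mean false and true. The $n+3$ symbols $4,\dots,n+6$ are *markers*. Put $b_j=n+6+j(n+2)$. The $n+2$ symbols $b_j,b_j-1,\dots,b_j-n-1$ are the *brackets* of index $j$. The largest symbol is $\sharp=b_r+1$. For a bracket $b$ and a word $X$, write
$$\langle X\rangle_b=b\ b\ X\ 1\ b\ 1.$$
When $X$ is a single loop, we call this word a *slot* with bracket $b$.

**Static polygons.** Put $A=100(N+\sharp)$. For $6\le b\le\sharp$, let
$$S_b=\{(x,y):\ y\ge0,\ \ x\le4y,\ \ y\le4(x+b),\ \ x\le2A,\ \ y\le2A\}.$$
Its vertices are $o$, $(-b,0)$, $(A/2-b,2A)$, $(2A,2A)$ and $(2A,A/2)$. It lies in $\{x\ge-b\}$. It contains the symbols up to $b$ and the square $[A/2,2A]^2$. The atom $W_b=(S_b\cap\{5y-x\ge6\})$ is a cap of $S_b$.

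**Probes.** Define
$$p_w(z)=\Big(A+z-\frac w2,\ 2A-\frac w4\Big),\qquad q(z)=\Big(2A-\frac14,\ A+z-\frac12\Big).$$
Let $V_z=\{A+z\}\times[A,2A]$, and let $V_{[z,z']}$ be the rectangle between $V_z$ and $V_{z'}$. The top end of $V_z$ is $p_0(z)$. Let $a=(A,A)$ and $a'=(A+N,A)$ be the bottom ends of $V_0$ and $V_N$.

The following simple atoms are *probes*:

- $C_w[z,z']$, whose one polytope is the segment $p_w([z,z'])$, for $w=1,2,4,\dots,N$;
- $E[z,z']$, whose one polytope is the segment $q([z,z'])$;
- $G=(V_0,\ V_{[0,N]},\ V_N)$.

We abbreviate $C_w[0,N]$ to $C_w$. There are $n+3$ kinds of probe: one for each $w$, one for $E$, and one for $G$. Each kind has its own marker. Boldface denotes a probe preceded by its marker.

**The sliding loop.** For each $j$, consider the inequalities
$$|x-A-\theta|\le2(2A-y),\qquad |y-A-t_j-\theta|\le2(2A-x). \tag{3}$$
They describe two wedges whose tips move with $\theta$. Let $Q_j(\theta)$ be the part of $S_{b_j-2}$ that satisfies (3). Define the loop $K_j=(Q_j(0),Q_j(N))$. Its middle phase consists of the sets
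$$K_j(\theta)=(1-\theta/N)\,Q_j(0)+(\theta/N)\,Q_j(N),\qquad0\le\theta\le N.$$

For any loop, its *positive half* is obtained by intersecting each sample with $\{x\ge0\}$. Its *negative half* is defined in the same way with $\{x\le0\}$. The next lemma is checked in the Appendix.

**Lemma 7.** *Let $0\le\theta\le N$.*

*(a) Every point of $K_j(\theta)$ satisfies (3).*

*(b) $K_j(\theta)$ contains $S_{b_j-2}\cap\{x\le0\}$, the points $a,a'$, and the segments $V_\theta$, $q([t_j+\theta,t_j+\theta+1])$ and $p_w([\theta,\theta+w])$ for $0\le w\le N$.*

*(c) At every time, $K_j$ is the union of its two halves. The same is true of each loop $(S_b)$.*

**Patterns.** There is one pattern for each bracket, one for each opposite pair, and one for each clause family.

| Pattern | Parameters | Word |
|---|---|---|
| slider of index $j$ | $b=b_j$ | $\big\langle W_{b-1}\ \mathbf C_N\ \langle K_j\rangle_{b-1}\ W_{b-1}\big\rangle_b$ |
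| node of index $j$ and width $w=N/2^i$ | $0\le i<n$, $b=b_j-1-i$ | $\big\langle\mathbf C_w\ \langle(S_{b-2})\rangle_{b-1}\ \langle(S_{b-2})\rangle_{b-1}\big\rangle_b$ |
| leaf of index $j$ (width 1) | $b=b_j-1-n$ | $\big\langle\mathbf C_1\ [2,3]\ \mathrm{id}_j\ \mathbf E[t_j,t_j+N]\ \mathbf G\big\rangle_b$ |
| conflict | opposite $j,j'$ | $\mathbf C_1\ 2\ \mathrm{any}_{\{j,j'\}}$ |
| clause | family (2) | $3\ \mathrm{any}_J\ \mathbf E[k_0,k_1]$ |

**The instance.** The copy $P^+$ of a pattern replaces each loop by its positive half, and $P^-$ replaces it by its negative half. Both copies also *shrink* the probes. A segment probe becomes its first endpoint, and $G$ becomes $(\{a\},\{a\},\{a'\})$. Other atoms are unchanged. In (1) we take $U=S_\sharp$, $\hat U=W_\sharp$ and
$$B=\sharp\ \ \langle(S_{b_1-1})\rangle_{b_1}\cdots\langle(S_{b_r-1})\rangle_{b_r}\ \ \sharp.$$
The instance has polynomial size. In every word $\langle X\rangle_b$ above, the atoms of $X$ allow only values below $b$.

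### 5.3 From an Assignment to Tracepipes

**Proposition 1.** *If the formula is satisfiable, then one word fills both $R_1$ and $R_2$.*

*Proof.* Take $Y$ satisfying (Y1) and (Y2). We construct $\Gamma_0$ and check the hypotheses of Lemma 3.

**Ticks.** For $0\le k<N$, define the *tick* $G_k=(X,V_k,V_{k+1},X')$. Here $X=V_0$ if $k=0$, and $X=\{a\}$ otherwise. Likewise $X'=V_N$ if $k=N-1$, and $X'=\{a'\}$ otherwise.

Each tick embeds in $G$ as follows. The two atoms rise in lockstep. Then $G$ widens through the rectangles $V_{[0,z]}$, the tick moves from $X$ to $X'$, and $G$ narrows through the rectangles $V_{[z,N]}$. Finally they fall in lockstep.

Together, the ticks cover all pins of $G$. The first tick covers the rise and the last covers the fall. A point of $V_{[0,z]}$ in the widening phase lies on some $V_{z'}$ with $z'\le z$. Choose $k$ with $k\le z'\le k+1$, pause $G$ at $V_{[0,z]}$, and advance $G_k$ to $V_{z'}$ before continuing. The narrowing phase is symmetric.

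**Trees.** For each $j$, define words $\Theta_j(w,k)$ by
$$\begin{aligned}
\Theta_j(1,k)&=\big\langle\mathbf C_1[k,k+1]\ \ y\ \ \mathrm{id}_j\ \ \mathbf E[t_j+k,t_j+k+1]\ \ \mathbf G_k\big\rangle_b,\\
\Theta_j(w,k)&=\big\langle\mathbf C_w[k,k+w]\ \ \Theta_j(w/2,k)\ \ \Theta_j(w/2,k+w/2)\big\rangle_b\qquad(w\ge2).
\end{aligned}$$
Here $b$ is the bracket of the node or leaf of index $j$ and width $w$, and ticks carry the marker of $G$. The symbol $y$ is 3 if $Y_j(k)$ is true and 2 otherwise.

Let $\Sigma_j$ be the slider of index $j$ with its slot replaced by $\Theta_j(N,0)$. Put $\Gamma_0=\sharp\,\Sigma_1\cdots\Sigma_r\,\sharp$. The inside of $\Sigma_j$ begins and ends with a cap of $S_{b_j-1}$, so $\Gamma_0$ fills $B$ by (E2).

**Covering the patterns.** By (E1) and Lemma 7(c), the copies embed in the patterns and cover all pins outside the probes. It remains to cover the probes.

The word $\Sigma_j$ embeds in the slider. Indeed, after $k$ ticks have been completed, hold the loop at $K_j(k)$. By Lemma 7(b), this set contains every atom up to the next tick, and that tick as far as $V_k$. Move the loop to $K_j(k+1)$ while the tick moves to $V_{k+1}$. The rest of the tick lies in $K_j(k+1)$. This embedding covers the probe of the slider.

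Each $\Theta_j(w,k)$ in the tree embeds in the node or leaf of index $j$ and width $w$, by (E1), (E2) and the embeddings of the ticks. The intervals $[k,k+w]$, for $k=0,w,\dots,N-w$, have union $[0,N]$. Hence these words cover all probes of the nodes and leaves.

For opposite $j,j'$ and each $k$, condition (Y1) gives a leaf word that contains $\mathbf C_1[k,k+1]\ 2\ \mathrm{id}_j$ or $\mathbf C_1[k,k+1]\ 2\ \mathrm{id}_{j'}$. These subwords cover the probe of the conflict pattern.

For each family (2) and each $k_0\le k<k_1$, condition (Y2) gives a subword $3\ \mathrm{id}_j\ \mathbf E[k,k+1]$ with $j\in J$. These subwords cover the probe of the clause pattern. ∎

### 5.4 From a Witness to an Assignment

Take $\Lambda=2A$ and $\delta=1/(100A)$, so that $N\delta\le10^{-4}$. Let $g$ be a witness. We use the following *test points* of the probes in the patterns:

- for $C_w$, the points $p_w(z)$ with $2\delta<z\le N$;
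- for $E[k_0,k_1]$, the points $q(k+\frac12)$ with $k$ an integer and $k_0\le k<k_1$;
- for $G$, the points $p_0(z)$ with $0\le z\le N$.

We first show that the copies cannot account for test points.

**Lemma 8.** *If, in some occurrence, the letter of a probe reaches one of that probe's test points, then the occurrence consists of body letters.*

*Proof.* The letter visits $\{x>0\}$, and the value of the preceding letter is the marker of the probe. Suppose the identity parse assigns it to $H^+$ or $H^-$. Its atom is then a cap, a positive half of a loop, or a shrunken probe.

In the first two cases, the preceding letter, if there is one, belongs to a symbol that is not a marker, to $[2,3]$, or to an atom in $\{x\ge0\}$. None of these allows a marker value. So the atom is a shrunken probe, and the marker shows that it is of the same kind.

Since $g\in\mathrm{Fp}(R_2)$, the letter lies exactly in the hull of this atom. For a shrunken $G$, the hull has $y\le A$, far below the test points.

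For a shrunken $C_w$, the hull consists of the points $\mu\,p_w(0)$ with $0\le\mu\le1$. Write $p_w(0)=(x_0,y_0)$, where $0<x_0\le y_0$. If $\mu\,p_w(0)$ is within $\delta$ of $p_w(z)$, then $(1-\mu)x_0\le(1-\mu)y_0\le\delta$, and so $|z|\le2\delta$.

Exchanging the coordinates shows that a shrunken $E$ reaches $q(z)$ only for $z$ within $2\delta$ of an integer. In each case no test point is reached, a contradiction.

Thus the letter is a body letter. The first and last body letters have value $\sharp$, which no atom of a pattern allows. The whole occurrence therefore lies between them. ∎

A *description* is a word, together with an order-preserving assignment of the body letters to its atoms that satisfies Lemma 5(a)–(c). The identity parse makes $B$ a description. If the letters of a slot form an occurrence of a pattern, substituting the pattern for the slot gives another description.

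**Lemma 9 (The Trees Are Complete).** *Start from $B$. For each bracket $b$, in decreasing order, substitute the pattern with bracket $b$ for every slot with bracket $b$. The resulting loop-free word is a description.*

*Moreover, its $N$ leaves of index $j$ can be numbered $0,\dots,N-1$ with the following property. If $z\in\mathbb Z+\frac12$, and the $C_1$-letter of leaf $k$ reaches $p_1(z)$ or its $E$-letter reaches $q(t_j+z)$, then $z=k+\frac12$.*

*Proof.* We justify the substitutions one bracket at a time.

**(1) Locating brackets.** Let $c$ be a bracket that has not yet been processed. We claim that two consecutive body letters of value $c$ either open a slot with bracket $c$, or both lie in the loop of a slot with a larger bracket.

In the current description, the value $c$ is allowed only by caps, loops and the symbol $c$. The neighbours of a cap are blanks, markers or brackets already processed. The neighbours of a loop are a blank and its own bracket, which exceeds every value in the loop. A closing bracket lies between two blanks. An opening pair follows $\sharp$, a blank or a probe. These observations prove the claim.

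Now let $b$ be the largest unprocessed bracket. An occurrence of its pattern among the body letters must start at the opening of a slot with bracket $b$. In both the occurrence and the slot, the next letter of value at least $b$ is the closing bracket, and one more letter follows. So the occurrence consists of exactly the letters of that slot. It remains to prove that *every* slot with bracket $b$ is an occurrence.

**(2) The slider.** For $b=b_j$ there is one slot. Lemma 8, applied to any test point of the slider's probe, shows that this slot is an occurrence.

Fix a parse $\sigma$ that gives this occurrence. Let $I$ be the time interval that $\sigma$ maps to the atom $K_j$. For $u\in I$, let $\vartheta(u)$ be the parameter $\theta$ of the loop at time $\sigma(u)$, taken to be 0 during the rise and $N$ during the fall. Then $\vartheta$ is non-decreasing, and $g(u)$ is within $\delta$ of $K_j(\vartheta(u))$.

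If $g(u)$ is within $\delta$ of $p_w(z)$, then a point within $2\delta$ of $p_w(z)$ satisfies (3). This gives $|z-w/2-\vartheta(u)|\le w/2+6\delta$. The same calculation applies to $q$. Thus, for $u\in I$,
$$\begin{aligned}
\|g(u)-p_w(z)\|\le\delta\ &\Longrightarrow\ \vartheta(u)-6\delta\le z\le\vartheta(u)+w+6\delta,\\
\|g(u)-q(t_j+z)\|\le\delta\ &\Longrightarrow\ \vartheta(u)-6\delta\le z\le\vartheta(u)+1+6\delta.
\end{aligned} \tag{4}$$

**(3) Freezing the slider.** Consider the description just after the slider of index $j$ has been substituted. Apply the claim of step (1) to the leaf bracket of index $j$. The only slot whose bracket is at least this large is $\langle K_j\rangle_{b_j-1}$, and its bracket is strictly larger.

Hence every occurrence of this leaf among the body letters starts inside the loop $K_j$. It cannot contain the closing bracket $b_j-1$, so its $G$-letter lies in $I$. By Lemma 8, for every $\theta\in[0,N]$ there is a time $u_\theta\in I$ with $\|g(u_\theta)-p_0(\theta)\|\le\delta$. By (4), $|\vartheta(u_\theta)-\theta|\le6\delta$. We deduce the following.

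> (∗) On any subinterval of $I$ on which $g$ stays in $\{y<2A-\delta\}$, the function $\vartheta$ varies by at most $12\delta$.

Otherwise there are $u<u'$ in the subinterval with $\vartheta(u')-\vartheta(u)>12\delta$. Let $\theta$ be the midpoint of these two values. Monotonicity gives $u<u_\theta<u'$. But $g(u_\theta)$ has $y\ge2A-\delta$, a contradiction.

**(4) Counting.** Let $b$ be the bracket of the node or leaf of index $j$ and width $w$. By induction, there are $N/w$ slots with bracket $b$.

If a slot is an occurrence, its $C_w$-letter is its fourth letter, whichever parse is used. This letter lies in $I$ and has $y\le2A-\frac14+\delta$. By (∗) and (4), it reaches $p_w(z)$ only for $z$ in an interval of length $w+24\delta$.

By Lemma 8 and step (1), these intervals cover $(2\delta,N]$. If some slot were not an occurrence, we would have
$$(N/w-1)(w+24\delta)\ge N-2\delta.$$
This implies $w\le26N\delta<1$, which is false. So every slot is an occurrence, and the induction continues.

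**(5) Numbering the leaves.** In a leaf of index $j$, consider the time from the start of the $C_1$-letter to the end of the $E$-letter. Throughout it, $g$ stays in $\{y<2A-\delta\}$. This follows from Lemma 5(b) during letters, and from $\|g\|<1/2$ between them.

By (∗) and (4), a single interval of length $1+24\delta$ contains all $z$ for which the first of these letters reaches $p_1(z)$ or the last reaches $q(t_j+z)$. The $N$ intervals cover $(2\delta,N]$. Order them by their left endpoints $l_0\le\dots\le l_{N-1}$.

Points to the left of $l_k$ are covered only by the first $k$ intervals. Points to the right of interval $k$ are covered only by the last $N-1-k$. Comparing lengths gives $|l_k-k|\le26N\delta$. Hence interval $k$ contains no element of $\mathbb Z+\frac12$ other than $k+\frac12$. ∎

**Proposition 2.** *If there is a witness, then the formula is satisfiable.*

*Proof.* Use the final description of Lemma 9. Make $Y_j(k)$ true if the letter of $[2,3]$ in leaf $k$ of index $j$ has value 3.

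In this description only caps and probes can reach test points, and no cap follows a marker. So a body letter that reaches a test point and follows a marker value belongs to a probe of that marker's kind.

Let $j,j'$ be opposite and let $0\le k<N$. By Lemma 8, their conflict pattern has an occurrence among the body letters whose probe letter reaches $p_1(k+\frac12)$. This letter is the $C_1$-letter of a leaf, and that leaf has number $k$ by Lemma 9. The following letters show that its truth symbol is 2 and that its index is $j$ or $j'$. This proves (Y1).

Similarly, for a family (2) and $k_0\le k<k_1$, the clause pattern has an occurrence among the body letters whose probe letter reaches $q(k+\frac12)$. This letter is the $E$-letter of a leaf. The preceding letters show that the leaf has truth symbol 3 and index $j\in J$. By Lemma 9, its number is $k-t_j$. This proves (Y2). ∎

**Theorem 2.** *For every fixed $\varepsilon\in(0,1)$, $\mathrm{Gap}_\rho$ with $\rho=2^{\ell^{1-\varepsilon}}$ is NEXP-hard for exact instances with $d=2$, where $\ell$ is the binary input length. This holds under both $L_1$ and $L_\infty$.*

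*Proof.* Given a shifted formula, build the instance above, multiply its space coordinates by $2^h/\delta$, and put $\Delta=1$. If the formula is satisfiable, Proposition 1 and Lemma 2 give $\mathcal D_{\rm low}\le1$. Otherwise, Proposition 2 and Lemma 4 give $\mathcal D_{\rm low}\ge2^h$.

We have $\ell\le hM$, where $M$ is polynomial in the size of the formula. Taking $h=M^{\lceil1/\varepsilon\rceil}$ keeps the reduction polynomial and gives $h\ge\ell^{1-\varepsilon}$. Lemma 6 completes the proof. ∎

## 6 Complexity of the Best Lower Bound

We now give the matching upper bound. It allows different under- and over-approximations.

**Theorem 3.** *For every constant $\rho>3$, $\mathrm{Gap}_\rho$ under $L_1$ or $L_\infty$ is in NEXP, with $d$ part of the input. It is in NP if $d$ is fixed and numbers are in unary.*

*Proof.* We may assume $\rho$ is rational. Put $\eta=(\rho-3)\Delta/(20d)$. From the samples, compute a Lipschitz constant $\Lambda\ge1$ for the four pipes, with respect to Euclidean Hausdorff distance.

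Take a time grid of mesh at most $\eta/\Lambda$ that contains $0$, $T$ and an interior time. At each grid time $s$, choose a finite rational subset of $\lfloor R_i\rfloor(s)$ that is $\eta$-dense in the Euclidean norm. One point from each grid cube of side $\eta/d$ that meets the polytope suffices, and such points can be found by linear programming. This gives a set $\Pi_i$ of pins, of at most exponential size.

**The linear system.** The algorithm guesses a number $m'$, at most $|\Pi_1|+|\Pi_2|$ times one plus the total number of samples. For each $\pi\in\Pi_i$ and $0\le k\le m'$, it introduces unknowns $(t_{\pi,k},x_{\pi,k})$, subject to these constraints.

1. The times $t_{\pi,k}$ increase strictly from 0 to $T$. At guessed indices they pass through every sample time of $\lceil R_i\rceil$. At a guessed index, $(t_{\pi,k},x_{\pi,k})=\pi$.
2. $x_{\pi,k}\in\lceil R_i\rceil(t_{\pi,k})$.
3. For $\pi\in\Pi_1$ and $\pi'\in\Pi_2$, both $|t_{\pi,k}-t_{\pi',k}|$ and $\|x_{\pi,k}-x_{\pi',k}\|$ are at most $3(\Delta+\eta)$.

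The guesses fix the two samples between which each time lies. Constraint 2 is then linear, by the substitution used in [13]. If the samples are $\{Mz\le v\}$ and $\{M'z'\le v'\}$, write $x=z+z'$ with $Mz\le(1-\lambda)v$ and $M'z'\le\lambda v'$, where $\lambda$ is affine in the time. Constraint 3 is linear with auxiliary variables.

The algorithm accepts if the system is feasible. This can be checked in time polynomial in the size of the system.

**If $\mathcal D_{\rm low}\le\Delta$, some guess is accepted.** Take tracepipes $F_1,F_2$ as in Definition 1 with variation distance below $\Delta+\eta$. Choose $h_\pi\in F_i$ through each $\pi\in\Pi_i$.

Fix $\pi_1\in\Pi_1$ and $\pi_2\in\Pi_2$. Join $\pi_1$ to all of $\Pi_2$, and $\pi_2$ to all of $\Pi_1$. In the resulting tree, pins on opposite sides are at most three edges apart. Composing retimings along the tree gives retimings $\phi_\pi$ such that, along each edge, the curves $(\phi_\pi,h_\pi\circ\phi_\pi)$ are pointwise within $\Delta+\eta$ in both time and value.

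Mark every parameter at which one of these curves is at a sample time of its over-approximation or at its own pin. The values of all the curves at the marked parameters solve the system.

**If a guess is accepted, then $\mathcal D_{\rm low}<\rho\Delta$.** Interpolate a solution linearly. By convexity, this gives traces $h_\pi\in\mathrm{Fp}(\lceil R_i\rceil)$ through the pins $\pi\in\Pi_i$. Traces on opposite sides have distance at most $3(\Delta+\eta)$.

Let $(s,p)$ be any pin of $\lfloor R_i\rfloor$. Choose a grid time $s'$ within $\eta/\Lambda$ of $s$, equal to $s$ if $s$ is an endpoint and interior otherwise. There is $\pi=(s',p')\in\Pi_i$ with $\|p-p'\|_2\le2\eta$.

Let $\phi$ be a retiming with $\phi(s)=s'$ that moves no time by more than $\eta/\Lambda$. Then $h_\pi\circ\phi$ stays within $\eta$ of $\lceil R_i\rceil$. Lemma 1 gives $f\in\mathrm{Fp}(\lceil R_i\rceil)$ through $(s,p)$ with $\mathcal D_S(f,h_\pi)\le6d\eta$.

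These traces form tracepipes as in Definition 1. Their variation distance is at most $3\Delta+15d\eta<\rho\Delta$.

**Unary inputs.** For fixed $d$ and unary numbers, the vertex coordinates are polynomially bounded by Cramer's rule. The numbers $T$, $\Lambda$ and $1/\eta$ are then polynomially bounded as well. So the sets $\Pi_i$ and the linear system have polynomial size. ∎

Theorems 1–3 give the final result.

**Theorem 4.** *Under $L_1$ or $L_\infty$, the following hold.*

1. *For every constant $\rho>3$ and every $d\ge2$, $\mathrm{Gap}_\rho$ is NEXP-complete.*
2. *For every constant $\rho>3$ and every fixed $d\ge1$, $\mathrm{Gap}_\rho$ with numbers in unary is NP-complete.*
3. *For every $\varepsilon\in(0,1)$ there is $c>0$ such that no deterministic algorithm with running time $O(2^{\ell^c})$ computes, on all exact planar instances of binary length $\ell$, a number $\beta$ with*
$$2^{-\ell^{1-\varepsilon}}\,\mathcal D_{\rm low}\ \le\ \beta\ \le\ \mathcal D_{\rm low}.$$

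*Proof.* Hardness passes to higher dimensions by adding zero coordinates, which gives the first two parts.

An algorithm as in the third part would solve the problem of Theorem 2 for $\varepsilon/2$. By the deterministic time hierarchy theorem [3], some language in EXP cannot be decided in time $O(2^m)$ on inputs of length $m$. It reduces to instances of length $O(m^k)$ for some $k$. Any $c<1/k$ now gives a contradiction. ∎

**Remark: Certificates.** Non-conformance that follows from exact planar reach sets need not have a short proof. Suppose every instance with $\mathcal D_{\rm low}\ge\rho\Delta$, for some constant $\rho>1$, had a polynomial-size certificate that $\mathcal D_{\rm low}>\Delta$, checkable in polynomial time. Then $\mathrm{NEXP}\subseteq\mathrm{coNP}$. This would give $\mathrm{NP}=\mathrm{coNP}=\mathrm{NEXP}$, contrary to the nondeterministic time hierarchy theorem [3].

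## 7 Conclusions

When only over-approximations are available, the lower bound of [13] is both optimal and efficiently computable. Once the points of the reach sets are known to be attained, the optimal bound becomes provably intractable to approximate, already in the plane. Under $L_1$ and $L_\infty$, approximating it within any constant factor above 3 is NEXP-complete.

Three cases remain open. We give no algorithm for factors of at most 3. For scalar signals with binary data and constant factors above 3, the problem lies between NP-hard and NEXP. Finally, our tracepipes oscillate rapidly, so the results do not settle the variant in which a speed limit or the system dynamics is also given.

## 8 Appendix

**Proof of Lemma 1.** Let $f(t)$ be the point of $R(t)$ nearest, in the Euclidean norm, to $h(t)+p-h(s)$. The nearest point of a compact convex set is unique and depends continuously on the point and on the set. So $f$ is a trace, and $f(s)=p$. The shifted point is within $\eta$ of $h(t)$ and within $2\eta$ of $R(t)$, which gives the bound. ∎

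**Proof of Lemma 2.** Filling is preserved by scaling, so only the first claim needs proof. Let $\Gamma$ fill both words and put $\eta=1/20$. Choose $0<\kappa<1$ so that $\Gamma,R_1,R_2$ move by at most $\eta$, in Euclidean Hausdorff distance, over any time interval of length $3\kappa$.

There is $\gamma\in\mathrm{Fp}(\Gamma)$ such that, for every pin $(u,p)$ of $\Gamma$, some $u'\in(0,1)$ has $|u-u'|\le\kappa$ and $\|\gamma(u')-p\|_2\le\eta$. To build it, choose a sufficiently dense finite set of pins. By continuity, their times may be taken distinct and interior. Add a pin at each unused sample time, and join consecutive pins by segments.

Let $(s,p)$ be a pin of $R_i$ with $0<s<1$, covered by $(\alpha,\beta)$ at $\tau_0\in(0,1)$. Choose $u'$ as above for the pin $(\alpha(\tau_0),p)$. Let $\psi$ be a retiming with $\psi(\tau_0)=s$, and put $\beta'=(1-\kappa)\beta+\kappa\psi$. This is a retiming within $\kappa$ of $\beta$, and $\beta'(\tau_0)=s$.

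The retiming $(1-\kappa)\alpha+\kappa\,\mathrm{id}$ sends $\tau_0$ to an interior time within $2\kappa$ of $u'$. Composing it with a piecewise linear retiming gives a retiming $\alpha'$ within $3\kappa$ of $\alpha$, with $\alpha'(\tau_0)=u'$.

The trace $h=\gamma\circ\alpha'\circ\beta'^{-1}$ stays within $2\eta$ of $R_i$, and $\|h(s)-p\|_2\le\eta$. Lemma 1 gives a trace of $\mathrm{Fp}(R_i)$ through $(s,p)$ that is within $6\eta$ of $h$.

Let $F_i$ be the set of these traces. Since $R_i(0)=R_i(1)=\{o\}$, we have $\mathrm{Rp}(F_i)=R_i$. Any two of the traces agree, after a retiming, up to Euclidean error $12\eta$. In dimension at most 2, this is below 1 in both $L_1$ and $L_\infty$. A retiming of $[0,1]$ moves no time by more than 1. Hence $\mathcal D_{\rm var}(F_1,F_2)\le1$. ∎

**Proof of Lemma 6.** The following tiling problem is NEXP-complete [15]. The input is a set of tiles, horizontal and vertical compatibility relations $\mathcal H,\mathcal V$, a corner tile $\tau_0$, and $M\ge2$ in binary. The question is whether the $M\times M$ square has a compatible tiling with $\tau_0$ in its first cell.

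Add a new tile $\bot$ at the end of each row, and number the cells row by row from 0. Let $N$ be the least power of two with $N\ge M(M+1)$. Use one name $X_\tau$ for each tile, including $\bot$.

Families with shift 0 state that each cell has exactly one tile, that cell 0 has $\tau_0$, that cell $M$ has $\bot$, and that cells $0,\dots,M-1$ do not have $\bot$. For each pair of original tiles $(\tau,\tau')\notin\mathcal H$, add
$$\neg X_\tau(k-1)\vee\neg X_{\tau'}(k),\qquad1\le k<M(M+1).$$
For each pair $(\tau,\tau')\notin\mathcal V\cup\{(\bot,\bot)\}$, add
$$\neg X_\tau(k-M-1)\vee\neg X_{\tau'}(k),\qquad M+1\le k<M(M+1).$$
The last families force $\bot$ to occupy exactly the added column. So the formula is satisfiable exactly when the square can be tiled. ∎

**Proof of Lemma 7.** (a) The inequalities (3) are jointly convex in $(x,y,\theta)$, so interpolation preserves them.

(b) Each listed set is convex, and is either constant or translates linearly with $\theta$. It therefore suffices to show that it lies in $Q_j(\theta)$ for $\theta\in\{0,N\}$.

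Put $b=b_j-2$. The set $D=S_b\cap\{x\le0\}$ is the triangle with vertices $o$, $(-b,0)$ and $(0,4b)$. On $D$, the left sides of (3) are at most $2A$ and the right sides are at least $3A$.

The other sets lie in $[A/2,2A]^2\subseteq S_b$. For $p_w(z)$, the first inequality of (3) says $\theta\le z\le\theta+w$. On $V_\theta$, its left side is zero. For $q(z)$, the second inequality says $t_j+\theta\le z\le t_j+\theta+1$. In every remaining case, the left side is at most $A$ and the right side is at least $2(A-3N)\ge A$.

(c) The claim is clear for scaled copies of a single polytope. Only the middle phase of $K_j$ needs an argument. Let $p=(1-\lambda)v+\lambda v'$ with $v\in Q_j(0)$ and $v'\in Q_j(N)$. Both polygons meet $\{x\le0\}$ in the same triangle $D$. If $v$ and $v'$ lie in the same closed halfplane $\{x\ge0\}$ or $\{x\le0\}$, we are done.

By symmetry, suppose $v\in D$ and $v'$ has $x>0$. The segment $vv'$ lies in $Q_j(N)$. If $p$ has $x\le0$, then $p\in D$, which is the negative half at this time.

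Otherwise, let $c=(1-\nu)v+\nu v'$ be the point of the segment with $x=0$, so that $\nu<\lambda$. Then $p=(1-\mu)c+\mu v'$, where $\mu=(\lambda-\nu)/(1-\nu)\le\lambda$. Hence $p=(1-\lambda)c+\lambda v''$ for some $v''$ between $c$ and $v'$. We have $c\in D\subseteq Q_j(0)$ and $v''\in Q_j(N)$, and both points have $x\ge0$. So $p$ lies in the positive half. ∎
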